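# What Invariance Is Worth in Realizable Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

If enough data cures a spurious correlation, why keep track of environments at all? When annotators label pictures of cows and camels, the picture determines the label in the same way wherever it was taken. Arjovsky [Arj21, §3.6.1] calls such problems *realizable*. They are awkward for the theory of invariance [ABGL19], because the whole input is already an invariant representation. With shared supports, empirical risk minimization (ERM) on pooled data eventually generalizes out of distribution. Invariance can only get us there sooner. Arjovsky asks how much sooner, and suggests that it might reduce an exponential sample complexity to a polynomial one.

We determine the largest possible saving, over all algorithms and all structural assumptions. Let $n_{\rm env}(\varepsilon)$ and $n_{\rm pool}(\varepsilon)$ be the numbers of examples needed for out of distribution error $\varepsilon$, with and without environment labels. Suppose that an event of training probability $u$ has test probability at most $\tau(u)$, and that an example carries $I$ nats about its environment. We prove that

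$$n_{\rm pool}\big(\tau(2u)\big)\;\le\;\Big(1+\frac{2I}{u}\Big)\,n_{\rm env}(u).$$

We also prove that this is attained, up to universal constants, for every $\tau$, every $I>0$, and every learning curve above a logarithmic floor. The learner that attains it uses environments only to test which correlations with the label vary.

This gives a dichotomy. Environment labels can turn a superpolynomial learning curve into a polynomial one **if and only if** $\tau$ has no polynomial bound near zero. Under bounded $\chi^2$ shift, no invariance method can do so. Under bounded Kullback–Leibler shift, however small, two environments can reduce $e^{\Omega(1/\varepsilon)}$ examples to $O(\log(1/\varepsilon))$.

### 1.1 Outline

- Section 2 defines $\tau$ and $I$, and works through a long-tailed version of the cows and camels.
- Section 3 states the main theorem and the dichotomy, considers limited computation, and discusses related work.
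- Section 4 describes what remains open. All proofs are in the appendix.

### 1.2 Definitions and Terminology

- Labels and predictions lie in $[-1,1]$. The loss is $\ell(\hat y,y)=(\hat y-y)^2/4$, which on signs is the classification error. The risk in environment $e$ is $R^e(f)=\mathbb E\,\ell(f(X^e),Y^e)$. Logarithms are natural.
- A *problem* consists of training environments $\mathbb P^1,\dots,\mathbb P^m$ and a family $\mathcal E_{\rm all}$ of environments on which we are evaluated. The *pooled distribution* is $\bar{\mathbb P}=\frac1m\sum_{e=1}^m\mathbb P^e$. We always count it as a member of $\mathcal E_{\rm all}$. This changes nothing when $\mathcal E_{\rm all}$ contains the training environments.
- A problem is *realizable* if one function $f^*$ satisfies $\mathbb E[Y^e\mid X^e]=f^*(X^e)$ in all its environments. Label noise is allowed. The excess risk is
$$\Delta^e(f)=R^e(f)-R^e(f^*)=\tfrac14\,\mathbb E\,(f(X^e)-f^*(X^e))^2.$$
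We write $\bar R$ and $\bar\Delta$ for the risk and excess risk under $\bar{\mathbb P}$.
- Training examples are independent. For each, we draw a uniform index $E\in\{1,\dots,m\}$ and then $(X,Y)\sim\mathbb P^E$. An *environment-aware* learner sees $(X,Y,E)$, and a *pooled* learner sees $(X,Y)$. Both may be randomized, and both return a function $\hat f$ of $x$. The *error* of a learner is $\sup_{e\in\mathcal E_{\rm all}}\mathbb E\,\Delta^e(\hat f)$.
- A *class* is any set of realizable problems with a common input space and a common $m$. It can encode any assumption, such as a causal graph, an architecture, or diversity of the environments.
- For a class, $n_{\rm env}(\varepsilon)$ is the least number of examples with which some environment-aware learner has error at most $\varepsilon$ on every problem. We define $n_{\rm pool}(\varepsilon)$ likewise. The learners may depend on the class and on $\varepsilon$.

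## 2 Pooling and Out of Distribution Generalization

### 2.1 A Framework for Comparing Learners

We need to measure how far the test environments are from the training data, and how far the training environments are from each other.

**Definition 2.1 (Overlap).** A *profile* is a concave nondecreasing function $\tau:[0,1]\to[0,1]$ with $\tau(1)=1$. We set $\tau(u)=1$ for $u>1$. A problem has *overlap* $\tau$ if
$$\mathbb P^e(F)\le\tau(\bar{\mathbb P}(F))\qquad\text{for all events $F$ and all }e\in\mathcal E_{\rm all}.$$

Density ratios bounded by $B$ give $\tau(u)=\min\{1,Bu\}$. Bounded $\chi^2$ divergence gives $\tau(u)=O(\sqrt u)$. The profile $\tau\equiv1$ assumes nothing.

**Definition 2.2 (Information).** The *information* of a problem is
$$I=I(E;X,Y)=\frac1m\sum_{e=1}^m\mathrm{KL}(\mathbb P^e\,\|\,\bar{\mathbb P})\le\log m.$$

For binary labels, realizability gives $I=I(E;X)$. This is the gain over chance, in logarithmic score, of the best player of "Name That Dataset" [TE11; Arj21, §4.2].

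### 2.2 A Motivating Example

**Example 2.3.** An animal's shape $H$ takes values in a countable set of modes, and determines the label. Each picture also has two cheap cues, say coat and background:
$$H\sim p,\qquad Y\leftarrow f(H)\in\{\pm1\},\qquad Z_i\leftarrow\xi_iY\quad(i=1,2),\qquad X=(H,Z_1,Z_2).$$
The signs $\xi_1,\xi_2$ are independent of each other and of $H$. Fix $q\in(0,1/2]$. The stable cue $Z_s$ is flipped with probability $q$ in every environment. The other cue is flipped with probability $q/2$ in the first training environment and $3q/2$ in the second. Its flip probability ranges over $[0,1]$ in $\mathcal E_{\rm all}$. Both $f$ and $s$ are unknown.

These problems are realizable, and their density ratios are at most $1/q$. Let $U(n)=\sum_jp_j(1-p_j)^n$ be the expected mass of the modes missed by $n$ examples.

**Proposition 2.4.** *In Example 2.3, an environment-aware learner with $n$ examples has error at most $q\,U(n)+e^{-nq/32}$. Every pooled learner with $N$ examples has error at least $(1-q)\,U(N)/4$ for some $f$ and $s$.*

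*Proof.* See Appendix A.1.

Take $q=0.01$ and Zipf's law $p_j\propto1/j$ on $2^d$ modes. Invariance reaches error $0.02$ with $15{,}000$ examples, whatever $d$ is. On the other hand, any $N\ge1$ modes have mass at most $(1+\log N)/(d\log2)$. So every pooled learner has error above $0.12$ as long as $N\le2^{d/2}/3$.

This is the kind of long-tail effect anticipated in [Arj21]. But our learner has not learned the shapes any faster. It has only learned which cue to fall back on, and to get well below error $q$ it must memorize the tail too. Could a better method, or better assumptions, make the whole learning curve polynomial while pooling stays exponential?

## 3 Invariance, Overlap, and Sample Complexity

### 3.1 Learning from Random Environments

Let $A$ be any environment-aware learner that uses $n$ examples. We turn it into a pooled learner that uses $N=n+r$ examples.

1. Give the first $n$ examples independent, uniformly *random* environment labels, and run $A$. Let $\rho_0$ be the distribution of its output given these examples.
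2. Call the other examples $(x_i,y_i)_{i=1}^r$. For $t=0,\dots,r$, define
$$\rho_t(dh)\propto\exp\Big(-\frac12\sum_{i\le t}\ell(h(x_i),y_i)\Big)\rho_0(dh),\qquad f_t=\int h\,\rho_t(dh).$$
3. Return $\hat f=\frac1{r+1}\sum_{t=0}^rf_t$.

The distribution $\rho_t$ minimizes the expected total training loss plus $2\,\mathrm{KL}(\cdot\,\|\,\rho_0)$. So this is regularized ERM on pooled data, with $A$ supplying the inductive bias.

**Theorem 3.1.** *On every realizable problem with overlap $\tau$ and information $I$,*
$$\mathbb E\,\bar\Delta(\hat f)\le\mathbb E\,\bar\Delta(A)+\frac{2nI}{N-n+1},\qquad\sup_{e\in\mathcal E_{\rm all}}\mathbb E\,\Delta^e(\hat f)\le\tau\big(\mathbb E\,\bar\Delta(\hat f)\big).\tag{1}$$
*Here $\bar\Delta(A)$ is the excess risk of $A$ when run with the true environment labels.*

*Proof.* See Appendix A.2.

No capacity term appears, so $A$ may be arbitrarily overparameterized. The same proof gives three variants, also checked in Appendix A.2.

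- **Disjoint supports.** Suppose the outputs of $A$ lie in a set that is closed under mixtures and on which $\Delta^e\le\kappa\bar\Delta$. Then $\tau(u)$ can be replaced by $\kappa u$. This covers well-specified linear models with comparable second moments, whatever their supports.
- **A known shift.** Suppose the pooled learner is told the density ratio $w(x,y)\le B$ of one test environment $e$. It can then achieve $\mathbb E\,\Delta^e(\hat f)\le\mathbb E\,\Delta^e(A)+2BnI/(N-n+1)$, with no loss through $\tau$.
- **Few environment labels.** If $A$ reads only $n'$ environment labels on average, chosen adaptively, then $nI$ can be replaced by $n'\log m$.

### 3.2 The Value of Environment Labels

Guessing environments at random looks wasteful. Our main theorem says that in general nothing does better.

**Theorem 3.2.** *Let $\tau$ be a profile and let $I>0$.*

**(a)** *Every class with overlap $\tau$ and information at most $I$ satisfies*
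$$n_{\rm pool}\big(\tau(2u)\big)\le\Big(1+\frac{2I}u\Big)\,n_{\rm env}(u)\qquad\text{for all }u\in(0,1].$$

**(b)** *Let $\nu:(0,1]\to\mathbb R$ be any nonincreasing function with $\nu(u)\ge\log(2/u)/\min\{I,1\}$. There is a class with overlap $\tau$, information at most $I$, and noiseless binary labels such that*
$$n_{\rm env}(u)\le2050\,\nu(u),\qquad n_{\rm pool}\Big(\frac{\tau(u)}{300}\Big)\ge2\Big(1+\frac Iu\Big)\,\nu(u)\qquad\text{for all }u\in(0,1].$$
*If $I<2$, it has two training environments, whose densities relative to $\bar{\mathbb P}$ lie in $[\frac12,\frac32]$.*

*Proof.* See Appendix A.3.

The condition on $\nu$ leaves enough examples to test one correlation for invariance with failure probability $u$. We have not optimized the constants.

The theorem shows that environments help in two ways, and that the two compound.

First, they reveal *which correlation will change*. A learner that knows this can keep its mistakes on inputs that stay rare at test time. A pooled learner cannot, and its training error $u$ becomes a test error of order $\tau(u)$.

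Second, they make *easy examples informative*. When only a fraction $u$ of the labels is still in doubt, the other labels teach us little. An easy example can still show which features vary across environments, at a rate of up to $I$ nats. This accounts for the factor $1+I/u$.

### 3.3 From Exponential to Polynomial

Call a sample complexity *polynomial* if it is at most $K\varepsilon^{-p}$ on $(0,1]$ for some $K,p>0$.

**Corollary 3.3.** *For a profile $\tau$, the following are equivalent.*

1. *There are $B,\gamma>0$ such that $\tau(u)\le Bu^\gamma$ for all $u\in(0,1]$.*
2. *In every class with overlap $\tau$, if $n_{\rm env}$ is polynomial then so is $n_{\rm pool}$.*

*Under the first condition,*
$$n_{\rm pool}(\varepsilon)\le\Big(1+4I\,(B/\varepsilon)^{1/\gamma}\Big)\;n_{\rm env}\Big(\tfrac12(\varepsilon/B)^{1/\gamma}\Big).\tag{2}$$

*Proof.* See Appendix A.4.

The dimension does not appear in (2), so polynomial dependence on it is preserved too.

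For density ratios at most $B$, a learning curve $n_{\rm env}(\varepsilon)\le K\varepsilon^{-p}$ gives
$$n_{\rm pool}(\varepsilon)\le K\,(2B/\varepsilon)^p\,(1+4BI/\varepsilon).$$
Environment labels thus lower the exponent by at most one, and by Theorem 3.2(b) they sometimes lower it by exactly one.

This answers the question left by Example 2.3. With bounded density ratios, invariance can give an exponential head start at a fixed accuracy, but it cannot make an exponential learning curve polynomial. In the Zipf instance, *every* environment-aware learner needs $2^{\Omega(d)}$ examples to reach error $q/20$.

We can also say exactly which divergences allow a superpolynomial gain.

**Corollary 3.4.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and convex with $\varphi(1)=0$, and let $D>0$. Consider the classes in which every environment of $\mathcal E_{\rm all}$ has a density $L$ relative to $\bar{\mathbb P}$ with $\mathbb E_{\bar{\mathbb P}}\,\varphi(L)\le D$.*

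**(a)** *Polynomial $n_{\rm env}$ implies polynomial $n_{\rm pool}$ in all these classes if and only if $\varphi(t)\ge t^{1+\eta}$ for some $\eta>0$ and all large $t$.*

**(b)** *For the KL divergence and any $D>0$, one such class with two training environments has*
$$n_{\rm env}(\varepsilon)\le2050\log(2/\varepsilon),\qquad n_{\rm pool}(\varepsilon)\ge e^{D/(300\varepsilon)}\qquad\text{for all }\varepsilon\le1/300.$$
*Conversely, for the KL divergence, polynomial $n_{\rm env}$ always implies $n_{\rm pool}(\varepsilon)\le e^{O((D+1)/\varepsilon)}$.*

*Proof.* See Appendix A.5.

This is consistent with the negative discussion of KL robustness in [Arj21, §2.6]. There, $\mathcal E_{\rm all}$ is the whole ball. Here it is a part of the ball, and the training environments tell us which part.

### 3.4 On Kernels and Computation

The pooled learner of Theorem 3.1 uses an inductive bias built from $A$, and it may take exponential time. If we restrict either freedom, exponential gaps appear even without a test shift.

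For a set $S$ of coordinates, write $\chi_S(x)=\prod_{j\in S}x_j$. Let the coordinates in an unknown $S\subseteq\{1,\dots,d\}$ be causal and the others spurious. On $\{\pm1\}^d$, define two environments by
$$\mathbb P^{\pm}(x)=2^{-d}\Big(1\pm\frac{\chi_S(x)}{2d}\sum_{j\notin S}x_j\Big).$$
Let $Y$ be $\chi_S(X)$, flipped independently with probability $1/4$, and let $\mathcal E_{\rm all}=\{\bar{\mathbb P}\}$.

**Proposition 3.5.** *In this class, discarding the coordinates whose correlation with $Y$ varies gives error $\varepsilon$ in polynomial time, from $\lceil128d^2\log(d/\varepsilon)\rceil$ examples. The pooled problem is exactly learning parity with noise. For any fixed kernel $K$, a learner whose output lies in the span of $K(x_1,\cdot),\dots,K(x_N,\cdot)$, where the $x_i$ are its training inputs, has error at least $(1-N2^{-d})/4$ for some $S$.*

*Proof.* See Appendix A.6.

So minimum-norm interpolation with any fixed kernel needs exponentially many examples here. Moreover, Theorem 3.1 has no polynomial-time version unless parity with noise [BKW03] can be learned in polynomial time.

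### 3.5 Related Work

The closest comparison is that of Ahuja et al. [AWD+21, Proposition 4]. For realizable problems and a finite hypothesis class, they prove similar upper bounds for ERM and invariant risk minimization, both logarithmic in the size of the class. Those bounds do not limit what another algorithm could gain, and they become vacuous for very large classes. Wald et al. [WYSC23] study an overparameterized Gaussian model in which linear interpolators fail, while a two-stage method that uses environments succeeds. Their lower bound concerns interpolators. Theorem 3.2 compares the best learners of each kind, in both directions. It is compatible with the strong empirical performance of ERM [GL21], although it does not analyze the training procedures used there.

It is known that pooled data may not reveal which of two features is spurious [LZTC22, PBI+24]. We borrow this symmetry for our lower bounds. In a realizable problem with shared support its effect vanishes with infinite data, and our bounds measure how slowly. Example 2.3 combines it with the missing-mass model of memorization [Fel20, Hut21].

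Environment labels are a form of privileged information [VV09]. Pechyony and Vapnik [PV10] give an example in which such information improves the rate of ERM from $n^{-1/2}$ to $n^{-1}$. Sharoni and Sabato [SS23] study capacity limits of privileged ERM, and Bokov et al. [BSDW26] take a PAC-Bayesian approach to its value. We are not aware of a matching pair of bounds like Theorem 3.2 in that literature.

Several of our tools are borrowed. Running a learner on guessed labels and then choosing among its outputs is the idea of Hopkins et al. [HKLM22], who guess class labels. Steps 2 and 3 of our learner are the progressive mixture rule [Cat04, JRT08], whose short analysis we include. Polynomial transfer bounds between distributions appear in [MMR09, HK19]. The kernel bound in Proposition 3.5 is a standard dimension argument [Hsu21].

## 4 Looking Forward

Theorem 3.2(b) is a minimax statement, and its class is built for the purpose. It shows that $\tau$, $I$ and the environment-aware learning curve determine the largest possible gain. It does not say how much of that gain a given vision or language task offers.

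Two further questions remain. For which useful model classes can the reduction of Theorem 3.1 be run efficiently? And which nonlinear, perhaps compositional, models satisfy $\Delta^e\le\kappa\bar\Delta$ across disjoint supports? Some such structure is needed: with $\tau\equiv1$, Theorem 3.2(b) gives a class that is learnable with environments and not learnable without them.

## Appendix A: Proofs

### A.1 Proof of Proposition 2.4

Encode the two environments as $E=-1$ and $E=+1$, in that order. The learner keeps the cue $i$ with the smaller empirical mean of $E\,\mathbf 1\{Z_i\ne Y\}$. It predicts the memorized label on modes it has seen, and the kept cue on the others.

The variable $W=E\,(\mathbf 1\{Z_{3-s}\ne Y\}-\mathbf 1\{Z_s\ne Y\})$ satisfies $|W|\le1$, $\mathbb EW=q/2$ and $\mathbb EW^2\le2q$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\,e^{-W/8}\le1-q/16+q/32\le e^{-q/32}.$$
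By Markov's inequality, the wrong cue is kept with probability at most $e^{-nq/32}$. The predictor that uses the right cue has expected risk $q\,U(n)$ in every environment. This proves the upper bound.

For the lower bound, draw $s$ and the values $f(j)$ independently and uniformly. Under $\bar{\mathbb P}$, the two cues are flipped independently with probability $q$, so a pooled sample is independent of $s$.

Test in the environment where the spurious cue is always flipped. With probability $(1-q)U(N)$, the test mode is unseen and $Z_1\ne Z_2$. On this event, the pairs $(s,Y)=(1,Z_1)$ and $(s,Y)=(2,Z_2)$ are equally likely given the sample and the test input. So $Y$ is a uniform sign, and any prediction $v$ has expected loss $(1+v^2)/4\ge1/4$. ∎

### A.2 Proof of Theorem 3.1

Let $\mathcal D$ be the first $n$ pooled examples, and let $E_{1:n}$ be their unobserved environments. Let $\rho^*$ be the conditional law of $A(\mathcal D,E_{1:n})$ given $\mathcal D$. The laws $\rho^*$ and $\rho_0$ come from applying the same randomized map to true and to uniform environment labels. By data processing,
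$$\mathbb E\,\mathrm{KL}(\rho^*\|\rho_0)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(E_{1:n}\mid\mathcal D)\,\big\|\,\mathrm{Uniform}\big)=I(E_{1:n};\mathcal D)=nI.\tag{3}$$

For the analysis, add an independent example $(x_{r+1},y_{r+1})\sim\bar{\mathbb P}$. Define
$$W_t=\int\exp\Big(-\frac12\sum_{i\le t}\ell(h(x_i),y_i)\Big)\rho_0(dh),\qquad W_0=1.$$
The map $v\mapsto e^{-\ell(v,y)/2}=e^{-(v-y)^2/8}$ is concave where $|v-y|\le2$. Jensen's inequality therefore gives $e^{-\ell(f_{t-1}(x_t),y_t)/2}\ge W_t/W_{t-1}$. Taking logarithms and summing,
$$\sum_{t=1}^{r+1}\ell(f_{t-1}(x_t),y_t)\le-2\log W_{r+1}\le\int\sum_{t=1}^{r+1}\ell(h(x_t),y_t)\,\rho^*(dh)+2\,\mathrm{KL}(\rho^*\|\rho_0).$$
The last step is the Gibbs variational inequality.

The example $(x_t,y_t)$ is independent of $f_{t-1}$ and of $\rho^*$. Taking expectations and using (3),
$$\sum_{t=0}^r\mathbb E\,\bar R(f_t)\le(r+1)\,\mathbb E\,\bar R(A)+2nI.$$
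Divide by $r+1$, use the convexity of $\bar R$, and subtract $\bar R(f^*)$. This gives the first inequality in (1).

For the second, fix $\hat f$ and let $g=(\hat f-f^*)^2/4\in[0,1]$. By realizability, overlap and the concavity of $\tau$,
$$\Delta^e(\hat f)=\int_0^1\mathbb P^e(g>t)\,dt\le\int_0^1\tau\big(\bar{\mathbb P}(g>t)\big)\,dt\le\tau\big(\bar\Delta(\hat f)\big).$$
Take expectations and apply Jensen's inequality once more. ∎

*The variants.* The first holds because $\hat f$ is a mixture of outputs of $A$.

For the second, replace $\ell$ by $(w/B)\,\ell$ in the algorithm and the proof. The required concavity still holds, because a power in $[0,1]$ of a positive concave function is concave.

For the third, fix $\mathcal D$ and the random seed of $A$. Under uniform labels, a transcript in which $j$ distinct labels are read has probability $m^{-j}$. Under the true labels it has probability at most $1$. So the expected divergence between the two laws of the transcript is at most $n'\log m$. Data processing gives (3) with this bound. ∎

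### A.3 Proof of Theorem 3.2

For (a), assume $n=n_{\rm env}(u)$ is finite and let $A$ attain it. Since $\bar{\mathbb P}\in\mathcal E_{\rm all}$, we have $\mathbb E\,\bar\Delta(A)\le u$. Apply Theorem 3.1 with $N=n+\lfloor2nI/u\rfloor$. The pooled excess risk is at most $2u$, so the error is at most $\tau(2u)$.

We now prove (b). Set
$$\iota=\min\{I,1\},\qquad b=\max\{1,\lfloor I\rfloor\},\qquad\delta=\sqrt\iota/4,$$
so that $I/2\le b\iota\le I$. There will be $2^b$ training environments. For each scale $u\in(0,1]$, set
$$a=u/8,\qquad k=\lceil(u+I)\,\nu(u)\rceil.$$
The class has one problem for each scale $u$, each stable cue $s\in\{1,2\}$, and each causal set $S\subseteq\{1,\dots,k\}$. The spurious set is $T=\{0,\dots,k\}\setminus S$. Note that $0\in T$.

**The pooled distribution.** Draw the following independently:

- uniform signs $G_1,M_1,M_2$;
- an indicator of *conflict*, which occurs with probability $2a$;
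- uniform vectors $V^1,\dots,V^b\in\{\pm1\}^{\{0,\dots,k\}}$.

Let $G_2=-G_1$ under conflict and $G_2=G_1$ otherwise. The cue $Z_i=G_i(2+M_i)/3$ has sign $G_i$ and an intensity set by $M_i$. Define
$$X=(u,Z_1,Z_2,V^1,\dots,V^b),\qquad Y=\begin{cases}G_1&\text{if }G_1=G_2,\\ \chi_S(V^1)&\text{if }G_1\ne G_2.\end{cases}$$
This is $\bar{\mathbb P}$. It does not depend on $s$, and its input marginal does not depend on $S$. The label is a function $f_S(X)$ of the input. All environments below have densities relative to $\bar{\mathbb P}$, so the problem is realizable.

Let $\Omega_0$ be the event of no conflict. For $i=1,2$, let $\Omega_i$ be the event that there is a conflict and $G_i=Y$. These three events have probabilities $1-2a$, $a$ and $a$.

**The training environments.** Define
$$g_1=\delta\,\big(Y\chi_T(V^1)+M_{3-s}\big),\qquad g_l=\delta\,Y\chi_T(V^l)\quad(2\le l\le b).$$
Environment $e\in\{\pm1\}^b$ has density $\prod_l(1+e_lg_l)$ relative to $\bar{\mathbb P}$. Every factor lies in $[\frac12,\frac32]$.

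The label does not depend on $V_0^1,\dots,V_0^b$ or $M_{3-s}$, and averaging over these signs turns the density into $1$. So each environment is a probability measure, and $(Z_s,Y)$ has the same law in all of them. Averaging the density over $e$ also gives $1$, so their pooled distribution is indeed $\bar{\mathbb P}$.

Given $X$, the coordinates $E_l$ of the environment are independent signs with means $g_l$. A sign with mean $g$ has KL divergence at most $g^2$ from a uniform sign. Hence the information is at most $\sum_l\mathbb E\,g_l^2=(b+1)\delta^2\le I$.

**The test environment.** Concavity gives $\tau(a)\ge a$. Let $\lambda=(\tau(a)-a)/2\in[0,\frac12)$, and set
$$\mathbb Q=\bar{\mathbb P}+\lambda\,\big(\bar{\mathbb P}(\cdot\mid\Omega_s)-\bar{\mathbb P}(\cdot\mid\Omega_0)\big),\qquad\mathcal E_{\rm all}=\{\bar{\mathbb P},\mathbb Q\}.$$
The density $L$ of $\mathbb Q$ equals $1+\lambda/a$ on $\Omega_s$, $1$ on $\Omega_{3-s}$, and $1-\lambda/(1-2a)>0$ on $\Omega_0$. In particular, the stable sign $G_s$ errs with probability $a$ under both $\bar{\mathbb P}$ and $\mathbb Q$.

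Since $a\le1/3$, we have $L_-\le L\le L_+$, where
$$L_-=1-\frac{2\lambda}{1-a}=\frac{1-\tau(a)}{1-a},\qquad L_+=1+\frac{2\lambda}a=\frac{\tau(a)}a.$$
Let $F$ be an event and $p=\bar{\mathbb P}(F)$. If $p\le a$, then $\mathbb Q(F)\le L_+p\le\tau(p)$ by concavity. If $p\ge a$, then $\mathbb Q(F)\le1-L_-(1-p)$. This is the chord of $\tau$ over $[a,1]$, so it is also at most $\tau(p)$. The problem therefore has overlap $\tau$.

We record one more fact for later. A convex $\varphi$ lies below its chord on $[L_-,L_+]$, and $\mathbb E_{\bar{\mathbb P}}L=1=aL_++(1-a)L_-$. Hence
$$\mathbb E_{\bar{\mathbb P}}\,\varphi(L)\le a\,\varphi\Big(\frac{\tau(a)}a\Big)+(1-a)\,\varphi\Big(\frac{1-\tau(a)}{1-a}\Big).\tag{4}$$

**The environment-aware learner.** Fix $\varepsilon\in(0,1]$ and take $n=\lceil2048\,\nu(\varepsilon)\rceil\le2050\,\nu(\varepsilon)$. The learner reads the scale $u$ from any input. We use Hoeffding's inequality in this form: a sum of $j$ independent variables in $[-2,2]$, each with mean at least $\mu>0$, is nonpositive with probability at most $e^{-j\mu^2/8}$.

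*Case $u\le\varepsilon$.* The learner looks for the cue whose correlation with the label varies. Using $\mathbb E[E_1\mid X]=g_1$ and $\mathbb E[YG_i]=1-2a$, we get
$$\mathbb E[E_1YZ_s]=0,\qquad\mathbb E[E_1YZ_{3-s}]=\delta(1-2a)/3\ge\delta/4.$$
It outputs the sign of the cue with the smaller empirical mean of $E_1YZ_i$. This is the wrong cue with probability at most $e^{-n\delta^2/128}=e^{-n\iota/2048}\le\varepsilon/2$. So its error is at most $a+\varepsilon/2\le\varepsilon$.

*Case $u>\varepsilon$.* The learner finds an estimate $\hat S$ and outputs $f_{\hat S}$.

If $I\ge u$, it looks for the product of coordinates whose correlation with the label varies. For each of the $2^k$ sets $T'\subseteq\{0,\dots,k\}$ containing $0$, and each $l$,
$$\mathbb E\big[E_lY\chi_{T'}(V^l)\big]=\delta\,\mathbf 1\{T'=T\}.$$
Within one example, the pairs $(V^l,E_lY)$ are independent over $l$. Indeed, condition on $(Z_1,Z_2,V^1,E_1)$, which determines $Y$ and the first pair. The other pairs are then independent, with $V^l$ uniform and $\mathbb E[E_lY\mid V^l]=\delta\chi_T(V^l)$. This law does not depend on the conditioning.

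The learner picks the $T'$ that maximizes the sum of these $nb$ terms, and keeps the remaining coordinates as $\hat S$. Comparing each wrong $T'$ with $T$, it fails with probability at most $2^ke^{-nb\delta^2/8}\le2^ke^{-nI/256}$.

If $I<u$, it picks any $\hat S$ consistent with the labels. Each example rules out a given wrong set with probability $a$. So it fails with probability at most $2^ke^{-nu/8}$.

Either way, the failure probability is at most $2^ke^{-n(u+I)/512}$. Put $z=(u+I)\nu(\varepsilon)$, so that $z\ge\log(2/\varepsilon)\ge\log2$. Since $\nu$ is nonincreasing, $k\le z+1$, and so $k\log2\le2z$. The failure probability, and hence the error, is at most $e^{2z-4z}\le\varepsilon$.

**Pooled learners.** Fix a scale $u$ and a pooled learner with $N\le2k/u$ examples. Draw $s$ and $S$ independently and uniformly. By concavity,
$$\mathbb Q(\Omega_s)=a+\lambda\ge\tau(a)/2\ge\tau(u)/16.$$
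The pair $(S,\hat f)$ is independent of $s$. Also, the average over $s$ of $\bar{\mathbb P}(\cdot\mid\Omega_s)$ is $\bar{\mathbb P}(\cdot\mid\text{conflict})$. So the average risk under $\mathbb Q$ is at least
$$\frac{\tau(u)}{16}\;\mathbb E\big[\ell(\hat f(X),Y)\mid\text{conflict}\big],\tag{5}$$
where $(X,Y)$ is a fresh example from $\bar{\mathbb P}$.

The sample depends on $S$ only through the labels of its conflict examples. Each of these is one linear equation over $\mathbb F_2$ for the indicator vector of $S$. Their expected number is $2aN\le k/2$. By Markov's inequality, there are at most $k-1$ of them with probability at least $1/2$.

In that case, the coefficient vector of the fresh example lies outside their span with probability at least $1/2$. When it does, $Y$ is uniform given the sample and $X$, and the expected loss is at least $1/4$. Thus (5) is at least $\tau(u)/256$.

Labels are noiseless, so risk equals excess risk. Some problem in the class therefore has error above $\tau(u)/300$. We conclude that
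$$n_{\rm pool}\big(\tau(u)/300\big)>2k/u\ge2(1+I/u)\,\nu(u).\qquad∎$$

### A.4 Proof of Corollary 3.3

Under the first condition, apply Theorem 3.2(a) with $u=\frac12(\varepsilon/B)^{1/\gamma}$. This gives (2). Since $I\le\log m$, the second condition follows.

Conversely, take the class of Theorem 3.2(b) with $I=1$ and $\nu(u)=\log(2/u)$. It has two training environments, and
$$n_{\rm env}(u)\le2050\log(2/u),\qquad n_{\rm pool}\big(\tau(u)/300\big)\ge1/u.\tag{6}$$
If $n_{\rm pool}(\varepsilon)\le K\varepsilon^{-p}$, then (6) gives $\tau(u)\le300\,(Ku)^{1/p}$. ∎

### A.5 Proof of Corollary 3.4

For $a\in(0,1)$, define
$$d_\varphi(v,a)=a\,\varphi\Big(\frac va\Big)+(1-a)\,\varphi\Big(\frac{1-v}{1-a}\Big),\qquad\tau_\varphi(a)=\max\{v\in[a,1]:d_\varphi(v,a)\le D\}.$$
Set $\tau_\varphi(0)=0$ and $\tau_\varphi(1)=1$. The function $d_\varphi$ is jointly convex, so $\tau_\varphi$ is concave. It attains its maximum at $1$, so it is nondecreasing and is a profile.

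By Jensen's inequality, every class in the statement has overlap $\tau_\varphi$. By (4), the class of Theorem 3.2(b) built from $\tau_\varphi$ is one of the classes in the statement.

*(a)* Suppose $\varphi(t)\ge t^{1+\eta}$ for $t\ge t_0$. Then $\mathbb E_{\bar{\mathbb P}}L^{1+\eta}\le D+t_0^{1+\eta}$. Hölder's inequality gives overlap $\min\{1,Bu^{\eta/(1+\eta)}\}$ for some $B\ge1$, and Corollary 3.3 applies.

Conversely, suppose polynomial $n_{\rm env}$ always implies polynomial $n_{\rm pool}$. By (6), $\tau_\varphi(a)\le Ba^\gamma$ for some $B$ and $\gamma$, and we may take $\gamma<1$. For small $a$, the number $v=2Ba^\gamma$ lies in $(\tau_\varphi(a),1)$, so $d_\varphi(v,a)>D$. The second term of $d_\varphi(v,a)$ tends to $0$ with $a$. Hence $\varphi(2Ba^{\gamma-1})\ge D/(2a)$ for all small $a$. Equivalently,
$$\varphi(t)\ge\frac D2\Big(\frac t{2B}\Big)^{1/(1-\gamma)}\qquad\text{for all large }t.$$
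Any $\eta\in(0,\gamma/(1-\gamma))$ now works.

*(b)* Take $\varphi(t)=t\log t-t+1$. For $v\ge a$,
$$v\log(1/a)-\log2\le d_\varphi(v,a)\le v\log(1/a).$$
Therefore
$$\min\Big\{1,\frac D{\log(1/a)}\Big\}\le\tau_\varphi(a)\le\frac{D+\log2}{\log(1/a)}.$$
For the lower bound, put $u=e^{-D/(300\varepsilon)}$. Then $\tau_\varphi(u)/300\ge\varepsilon$, and (6) gives $n_{\rm pool}(\varepsilon)\ge1/u$. For the upper bound, apply Theorem 3.2(a) with $2u=e^{-(D+\log2)/\varepsilon}$. ∎

### A.6 Proof of Proposition 3.5

For $j\notin S$, the function $\chi_S(x)x_j$ has mean zero under the uniform distribution. So $\mathbb P^\pm$ are probability measures. Their average is uniform, which makes the pooled problem parity with noise rate $1/4$.

Given $X$, the signs $E$ and $Y$ are independent, with means $\frac{\chi_S(X)}{2d}\sum_{j\notin S}X_j$ and $\frac12\chi_S(X)$. Hence
$$\mathbb E[EYX_j]=\frac{\mathbf 1\{j\notin S\}}{4d}.$$
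Discard the coordinates for which the empirical mean exceeds $1/(8d)$, and output the product of the others. By Hoeffding's inequality, this is $\chi_S$ except with probability $d\,e^{-n/(128d^2)}\le\varepsilon$. Halving the output gives $f^*=\chi_S/2$.

For the kernel bound, we take the target to be the parity $\chi_S=2f^*$ and allow real-valued outputs. The law of the training inputs does not depend on $S$, so condition on them. Let $\Pi$ be the orthogonal projection in $L^2(\bar{\mathbb P})$ onto the span of the functions $K(x_i,\cdot)$. The parities form an orthonormal basis, so $\sum_S\|\Pi\chi_S\|^2=\operatorname{rank}\Pi\le N$. Thus any outputs $\hat f_S$ in the span satisfy
$$2^{-d}\sum_S\tfrac14\|\hat f_S-\chi_S\|^2\ge\tfrac14\,(1-N2^{-d}).$$
This is the bound stated in Proposition 3.5, whose kernel error is measured against the noiseless label $\chi_S$. Measured as excess risk against $f^*=\chi_S/2$, the same argument gives $(1-N2^{-d})/16$. ∎
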